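# The Price of Continuity in Softmax Attention Caches: Eviction versus Synthesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Continuous-width theory for softmax attention requires a summary to vary continuously with the history, but allows any real vector as the summary. Coreset theory requires the summary to be a short key–value cache, but allows it to jump. We determine the cost of imposing both requirements, for $L$ tokens with keys in the unit ball of $\mathbb R^d$, queries of norm at most $\rho$, and append-observational error $\varepsilon$. For rules that retain and reweight original tokens, we compute the minimax error exactly: no continuous rule improves on a sliding window. Such a rule must sometimes keep $(1-\varepsilon e^{-2\rho})L$ tokens, although discontinuous rules need a number independent of $L$. Rules that may write synthetic tokens escape this obstruction. With $K=de^\rho/\varepsilon$, we construct a continuous compressor using $O(K\log^7K)$ tokens. We also prove that $\Omega(\min\{L,K\})$ tokens are necessary when $\varepsilon$ is small and $d\ge\rho^5\varepsilon^{-\alpha}$, for any fixed $\alpha>0$. Continuity thus raises the optimal cache size by a factor of at least $\sqrt d$, up to logarithms in $K$, and excludes dimension-free caches. The lower bound already holds for histories whose current output is identically zero.

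## I. Introduction

A compressed key–value cache is useful because ordinary attention can read it. A cache is a positive measure $\mu=\sum_i w_i\delta_{(k_i,v_i)}$, and a query $q$ receives

$$
F_\mu(q)=\frac{N_\mu(q)}{D_\mu(q)},\qquad N_\mu(q)=\int v\,e^{q\cdot k}\,d\mu,\qquad D_\mu(q)=\int e^{q\cdot k}\,d\mu. \tag{1}
$$

He and Yu [1] compare two caches by their outputs after a common continuation. In the resulting metric they prove lower bounds for continuous encoders. They also maintain small caches by Carathéodory elimination, noting that this construction does not supply a continuous selection of atoms. The smaller attention coresets of [2], [3] carry no continuity guarantee either.

We ask: *how many tokens does an accurate cache need if the cache itself must depend continuously on the history?* The question covers every compressor built from continuous operations, including learned gates that produce exact zeros. The answer depends on whether the compressor *evicts*, keeping some original tokens with new weights, or *synthesizes*, writing arbitrary bounded tokens.

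**Table I. Token budgets for worst-case error $\varepsilon$.** Tildes hide powers of $\log(de^\rho/\varepsilon)$.

| Compressor | Budget | Reference |
|---|---|---|
| Eviction, jumps allowed | $\tilde O(\sqrt d\,e^\rho/\varepsilon)$, and also $O(e^{4\rho}/\varepsilon^2)$ | [2], [3]; Remark 2 for uncentered keys |
| Continuous eviction | Exactly $\big\lceil L\big/\big(1+\frac{\varepsilon}{2-\varepsilon}e^{-2\rho}\big)\big\rceil$ | Theorem 3 |
| Continuous synthesis | $\tilde\Theta(\min\{L,de^\rho/\varepsilon\})$ in the regime of Theorem 6 | Theorems 6 and 10 |

**Primary results and supporting tools.**

- *Primary results.* (i) The sliding window is minimax optimal among continuous evictors, and every better evictor jumps (Section III). (ii) A Chern-class obstruction in the hidden mass $D_\mu$ forces continuous synthetic caches to grow linearly with the key dimension (Section IV). (iii) A continuous compressor matches that bound up to logarithms (Section V).
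- *Supporting tools.* The construction uses a continuous splitting of a history into recentered pieces, a low-dimensional continuous code, and a Lipschitz partial-coloring step that thins a whole family of caches at once.

**Scope and attribution.** The results are deterministic worst-case statements about one attention head. The metric and its positive lift come from [1]. We use Brouwer's theorem, Chern classes [5], a Gaussian deviation inequality [6], Rothvoss's projection argument [7], and Talagrand's inequality [8]. Section VI compares the results with earlier work.

## II. Metrics, Compressors, and Continuity

Throughout, $d\ge2$, $1\le d_v\le d$, $\rho\ge2$ and $0<\varepsilon\le1$. Unmarked norms are Euclidean or Hilbert norms, and $B^d$ is the closed unit ball. The letter $C$ denotes absolute constants that may change between occurrences. Tokens lie in $X=B^d\times B^{d_v}$ and queries in $\mathcal Q=\rho B^d$.

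For nonzero finite positive measures on $X$, the append-observational distance is

$$
d_{\mathcal Q}(\mu,\nu)=\sup_{q\in\mathcal Q,\ t\ge0,\ \|g\|\le1}
\left\|\frac{N_\mu(q)+tg}{D_\mu(q)+t}-\frac{N_\nu(q)+tg}{D_\nu(q)+t}\right\|. \tag{2}
$$

For $a=(q,u)\in A:=\mathcal Q\times B^{d_v}$ and $x=(k,v)\in X$, put

$$
P(a,x)=e^{q\cdot k}\Big(1+\frac{u\cdot v}{2}\Big),\qquad P_\mu(a)=\int P(a,x)\,d\mu,\qquad
\tau(\mu,\nu)=\sup_{a\in A}\Big|\log\frac{P_\mu(a)}{P_\nu(a)}\Big|.
$$

Then $\frac12e^{-\rho}\le P\le\frac32e^\rho$ and $D_\mu\le2P_\mu$. By [1, Prop. 4, Thms. 6–7], for every $q\in\mathcal Q$,

$$
\max\Big\{\|F_\mu(q)-F_\nu(q)\|,\ \tanh\Big(\frac14\Big|\log\frac{D_\mu(q)}{D_\nu(q)}\Big|\Big)\Big\}
\le d_{\mathcal Q}(\mu,\nu)\le2\tau(\mu,\nu), \tag{3}
$$

$$
\tau\Big(\sum_j\mu_j,\sum_j\nu_j\Big)\le\max_j\tau(\mu_j,\nu_j). \tag{4}
$$

**Definition 1 (Compressors).** For a history $x\in X^L$, write $\mu_x=\sum_i\delta_{x_i}$. A *compressor with budget $s$* assigns to each $x$ a nonzero positive measure $\mathcal R(x)$ on $X$ with at most $s$ atoms.

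- Its *error* is $\sup_xd_{\mathcal Q}(\mu_x,\mathcal R(x))$.
- It is *continuous* if $x'\to x$ implies $d_{\mathcal Q}(\mathcal R(x'),\mathcal R(x))\to0$.
- It is an *evictor* if $\mathcal R(x)=\sum_iw_i(x)\delta_{x_i}$, where $w_i(x)\ge0$ and at most $s$ weights are nonzero. We call $\pi_i=w_i/\sum_jw_j$ the *share* of position $i$.

A compressor may read the entire history, including positions. Continuity is required only of the observable state, so the order in which atoms are stored is irrelevant.

**Lemma 1 (Key statistics are continuous).** *If $\mathcal R$ is continuous, then $(x,f)\mapsto\int f(k)\,d\mathcal R(x)$ is continuous on $X^L\times C(B^d)$.*

*Proof.* By (3), $D_{\mathcal R(x)}(q)$ is continuous in $x$ for each $q$. In particular, the total mass $D_{\mathcal R(x)}(0)$ is bounded on $X^L$. The functions $e^{q\cdot k}$, $q\in\mathcal Q$, span a dense subspace of $C(B^d)$, because difference quotients at $q=0$ approximate every monomial. Uniform approximation gives the claim. ∎

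## III. Continuous Eviction

### A. A Fixed-Point Adversary

An adversary would like to change the evicted tokens while leaving the retained ones alone. The difficulty is that the evictor sees the change and revises its choice. A fixed point resolves this circularity.

**Lemma 2 (Self-consistent history).** *Let $C_1,\dots,C_L\subseteq[0,1]^L$ be closed, with no point in more than $s$ of them. There is $t\in[0,1]^L$ such that $t_i=0$ whenever $t\in C_i$, and $t_i=1$ for at least $L-s$ indices.*

*Proof.* By compactness, there is $\delta>0$ such that no point is at distance less than $\delta$ from $s+1$ of the sets. Give the empty set infinite distance. By Brouwer's theorem, the map

$$
t\longmapsto\big(\min\{1,\operatorname{dist}(t,C_i)/\delta\}\big)_{i=1}^L
$$

has a fixed point, and any fixed point has both properties. ∎

### B. Exact Minimax Error

**Theorem 3 (Optimality of the sliding window).** *For $1\le s\le L$, the least error of a continuous evictor with budget $s$ is*

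$$
\frac{2(L-s)e^{2\rho}}{s+(L-s)e^{2\rho}}. \tag{5}
$$

*Keeping the last $s$ tokens with unit weights attains it. The lower bound holds for the current output at a single query that is known in advance.*

*Proof. Upper bound.* Write $\mu_x=\nu+\lambda$, where $\nu$ is the window. The continued output of $\mu_x$ in (2) is a convex combination of the continued output of $\nu$ and of $F_\lambda(q)$. Both lie in the unit ball, and the second has coefficient $D_\lambda/(D_\nu+D_\lambda+t)$. The error is therefore at most $2D_\lambda/(D_\nu+D_\lambda)$. Now use $D_\nu\ge se^{-\rho}$ and $D_\lambda\le(L-s)e^\rho$.

*Lower bound.* Fix $0<\eta<1$ and a unit value vector $v_0$. For $t\in[0,1]^L$, define a history by

$$
v_i=\min\{1,4t_i-1\}\,v_0,\qquad
k_i=\max\{-1,4t_i-3\}\sqrt{1-\eta^2}\,e_1+\frac{i\eta}{L}e_2.
$$

Use the query $q=\rho e_1$. As $t_i$ increases, the value first moves from $-v_0$ to $v_0$. Only afterwards does the score move from its lowest to its highest level.

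The second key coordinate identifies the position, so Lemma 1 makes each share $\pi_i$ continuous in $t$. The sets $C_i=\{\pi_i\ge\eta\}$ satisfy the hypothesis of Lemma 2. Take the resulting $t$.

Every token with share at least $\eta$ has value $-v_0$. The other retained tokens have total share at most $s\eta$. Hence

$$
v_0\cdot F_{\mathcal R(x)}(q)\le-1+2s\eta e^{2\rho}.
$$

In the full history, at least $L-s$ tokens have value $v_0$ and the highest score. Every token whose value differs from $v_0$ has the lowest score. Hence

$$
v_0\cdot F_{\mu_x}(q)\ge1-\frac{2s}{s+(L-s)e^{2\rho\sqrt{1-\eta^2}}}.
$$

Subtract the two bounds and let $\eta\to0$. ∎

Solving (5) for $s$ gives the second row of Table I. In particular, error $\varepsilon$ requires $s\ge(1-\varepsilon e^{-2\rho})L$.

### C. Instability of Accurate Evictors

The same lemma describes how discontinuous evictors must behave. This statement needs no special key geometry.

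**Proposition 4 (Forced turnover and jumps).** *Fix any distinct keys and let only the values vary. Suppose an evictor with budget $s$, continuous or not, always satisfies $\|F_{\mu_x}(0)-F_{\mathcal R(x)}(0)\|\le\varepsilon$.*

1. *There is a history $x$ for which at least $(1-\varepsilon/2)L$ positions are each retained at histories arbitrarily close to $x$.*
2. *If $0<\eta<(1-s/L-\varepsilon/2)/s$, then some position is evicted at a history $x$, yet has share at least $\eta$ at histories arbitrarily close to $x$.*

*Proof.* Use the values $v_i=(2t_i-1)v_0$. At $q=0$, an output is the weighted mean of the values.

For Part 1, let $C_i$ be the closure of $\{\pi_i>0\}$, and let $m$ be the largest number of these sets with a common point. At the point given by Lemma 2, the cache outputs $-v_0$, while the true mean has $v_0$-coordinate at least $-1+2(L-m)/L$. Thus $m\ge(1-\varepsilon/2)L$.

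For Part 2, let $C_i$ be the closure of $\{\pi_i\ge\eta\}$. If the claim fails, then $t\in C_i$ implies $\pi_i(t)>0$, so at most $s$ of the sets meet at any point. Lemma 2 then gives $\varepsilon\ge2(1-s/L)-2s\eta$, a contradiction. ∎

When $s\ll L$ and $\varepsilon\ll1$, the forced jump is nearly the average share $1/s$ of a retained token.

**Corollary 5 (No continuous Carathéodory selection).** *A continuous evictor that preserves total mass and $\int v\,d\mu$ has budget at least $L$.*

*Proof.* Its output at $q=0$ is exact. If $s<L$, Proposition 4(2) with a small enough $\varepsilon$ gives a discontinuous share, contradicting Lemma 1. ∎

The reduction in [1, Thm. 21] preserves these moments. Its atom selection therefore cannot be made continuous on $X^L$, even if the budget is raised to $L-1$.

## IV. A Hidden-Mass Obstruction to Continuous Synthesis

Synthetic tokens can average values, which removes the obstruction of Section III. A second obstruction lies in the keys. We spread a cluster of keys along a complex line in $\mathbb C^n$ and let the line vary. For some line, the cache must either spend $n$ atoms on the cluster or place those atoms orthogonally to the line. The proof applies this to about $e^\rho/\varepsilon$ clusters simultaneously.

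**Theorem 6 (Linear dependence on the key dimension).** *For every $\alpha>0$ there are $c_\alpha,\varepsilon_\alpha>0$ with the following property. If $\varepsilon\le\varepsilon_\alpha$ and $d\ge\rho^5\varepsilon^{-\alpha}$, then every continuous compressor with error at most $\varepsilon$ has budget*

$$
s\ge c_\alpha\min\{L,\ de^\rho/\varepsilon\}.
$$

*This holds even if continuity and accuracy are required only on histories with all values zero.*

*Proof.* We may assume $L\ge2$. Set

$$
p=\max\{13,\lceil8/\alpha\rceil\},\qquad \theta=\frac{\varepsilon^{1/p}}{\rho},\qquad \kappa=\sqrt{1-1/\rho},
$$

$$
n=\min\{\lfloor d/4\rfloor,\lfloor L/2\rfloor\},\qquad
J=\Big\lfloor\min\Big\{\frac L{2n},\ \frac{c_pe^\rho}{\varepsilon}\Big\}\Big\rfloor.
$$

The constant $c_p\in(0,1)$ is fixed in Step 5, and $C_p$ denotes constants depending only on $p$. For small $\varepsilon_\alpha$ we have $J\ge1$, and $nJ$ is at least a $p$-dependent constant times $\min\{L,de^\rho/\varepsilon\}$. We prove $s\ge nJ/32$.

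*Step 1 (Cluster directions).* Write keys as $k=(k',k'')\in\mathbb R^{d-2n}\times\mathbb C^n$. Choose unit vectors $b_1,\dots,b_J\in\mathbb R^{d-2n}$ with $|b_i\cdot b_j|\le\theta^2/4$ for $i\ne j$. Normalized random sign vectors suffice. By Hoeffding's inequality, each pair fails with probability at most

$$
2\exp(-d\theta^4/64)\le2\exp(-\rho\varepsilon^{-\alpha/2}/64),
$$

which is below $J^{-2}$ for small $\varepsilon_\alpha$.

Put $t_j(k)=b_j\cdot k'/\kappa$. For $k\in B^d$, let $\Sigma=\sum t_j^2$, summed over the indices with $|t_j|>\theta$. With sums over the same indices, $\Sigma=\kappa^{-1}k'\cdot\sum t_jb_j$. Since $\kappa^2\ge1/2$,

$$
\Sigma^2\le2\Big\|\sum t_jb_j\Big\|^2\le2\Sigma+\frac{\theta^2}{2}\Big(\sum|t_j|\Big)^2\le2\Sigma+\frac{\Sigma^2}{2}.
$$

Therefore

$$
\sum_{j:\ |t_j(k)|>\theta}t_j(k)^2\le4\qquad(k\in B^d). \tag{6}
$$

Call $k$ *near* cluster $j$ if $|t_j(k)|>1/2$. As $\theta\le1/2$, each key is near fewer than $16$ clusters.

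*Step 2 (Histories indexed by complex lines).* Let $\langle\cdot,\cdot\rangle$ be the Hermitian product, linear in its first argument. Choose $g_1,\dots,g_{2n}\in\mathbb C^n$ such that any $n$ are linearly independent. At most $n-1$ of them are orthogonal to a given unit vector $u$. By compactness, there is $\eta>0$ such that, for every unit $u$, at least $n$ of them satisfy $|\langle g_i,u\rangle|\ge\eta$. Define

$$
y_i(u)=\frac{\langle g_i,u\rangle\,u}{\max\{\eta,|\langle g_i,u\rangle|\}}.
$$

These vectors lie in $\mathbb Cu$ and depend continuously on that line alone. All have norm at most one, and at least $n$ have norm one.

Given unit vectors $\mathbf u=(u_1,\dots,u_J)$, list each of the $2nJ$ keys

$$
\big(\kappa b_j,\ \rho^{-1/2}y_i(u_j)\big)
$$

exactly $\lfloor L/(2nJ)\rfloor$ times, in a fixed order. Pad with zero keys and set all values to zero. The resulting history $x(\mathbf u)$ is continuous in $\mathbf u$ and is unchanged by phase rotations of the $u_j$.

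Put $z_j(k)=\sqrt\rho\,\langle k'',u_j\rangle$. The history has the following properties.

- Every token has $|z_j|\le1$.
- Cluster $j$ contains at most $L/J$ tokens, all with $t_j=1$. At least $L/(4J)$ of them have $|z_j|=1$.
- Every token outside cluster $j$ has $|t_j|\le\theta$.

*Step 3 (Simultaneous vanishing).* For $1\le j\le J$ and $1\le\ell<n$, define

$$
\sigma_{j,\ell}(\mathbf u)=\int\big(|t_j|-\tfrac12\big)_+\,z_j^\ell\ d\mathcal R(x(\mathbf u)).
$$

This function is continuous by Lemma 1. Rotating $u_j$ by a phase $\zeta$ multiplies it by $\bar\zeta^{\,\ell}$, and rotating any other $u_i$ leaves it unchanged. It is therefore a section, over $(\mathbb{CP}^{n-1})^J$, of the $\ell$th power of the tautological line bundle of the $j$th factor.

Let $\chi_j$ be the first Chern class of that tautological bundle. The direct sum of all the powers has top Chern class

$$
\prod_{j,\ell}\ell\chi_j=\big((n-1)!\big)^J\prod_j\chi_j^{n-1}.
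$$

This is nonzero in the cohomology ring $\mathbb Z[\chi_1,\dots,\chi_J]/(\chi_1^n,\dots,\chi_J^n)$. Every continuous section of a complex bundle with nonzero top Chern class has a zero [5]. Hence all the $\sigma_{j,\ell}$ vanish at some $\mathbf u$. (For $n=1$, take any $\mathbf u$.) Fix it, and write $\mu=\mu_{x(\mathbf u)}$ and $\nu=\mathcal R(x(\mathbf u))$.

Call cluster $j$ *underfilled* if fewer than $n$ atoms of $\nu$ are near it. All atoms near an underfilled cluster have $z_j=0$. Otherwise, group them by their distinct nonzero values of $z_j$. The equations $\sigma_{j,\ell}=0$ would then give a positive solution of a nonsingular homogeneous Vandermonde system.

*Step 4 (A test for each cluster).* Put $h=(\rho-1)/p$ and

$$
f(t)=(e^{ht}-1)^p,\qquad \beta(z)=\cosh(\operatorname{Re}z)+\cosh(\operatorname{Im}z)-2,\qquad \psi_j=f(t_j)\beta(z_j).
$$

Let $V=f(1)$. Since $h\ge1/p$,

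$$
e^{\rho-1}\le(1+e^h)^p\le C_pV. \tag{7}
$$

We also have

$$
|f(t)|\le\varepsilon\quad(|t|\le\theta),\qquad\qquad
|f(t)|\le2^{2-p}e^{-(\rho-1)/4}\,V t^2\quad(|t|\le\tfrac12). \tag{8}
$$

The first bound follows from $|e^{ht}-1|\le2h\theta\le\rho\theta$. For the second, write $e^{ht}-1=2e^{ht/2}\sinh(ht/2)$. Convexity of $\sinh$ on $[0,\infty)$ gives $|e^{ht}-1|\le|t|e^{-h(1-t)/2}(e^h-1)$.

Since $|z|^2/2\le\beta(z)\le1$ for $|z|\le1$, Step 2 and (8) yield

$$
\int\psi_j\,d\mu\ge\frac{LV}{8J}-\varepsilon L. \tag{9}
$$

The test $\psi_j$ is a combination of admissible queries. For $0\le l\le p$ and $\zeta\in\{0,\pm1,\pm\mathrm i\}$, let

$$
q_{l,\zeta}=\big(lh\,b_j/\kappa,\ \sqrt\rho\,\zeta u_j\big).
$$

Then $\|q_{l,\zeta}\|^2\le\rho(\rho-1)+\rho=\rho^2$, and

$$
\psi_j(k)=\sum_{l=0}^p(-1)^{p-l}\binom pl\Big(\frac12\sum_{\zeta^4=1}e^{q_{l,\zeta}\cdot k}-2e^{q_{l,0}\cdot k}\Big).
$$

Step 2 gives $D_\mu(q_{l,\zeta})\le eL(e^{lh}/J+e)$. For $\varepsilon\le1/10$, (3) gives $|D_\nu-D_\mu|\le5\varepsilon D_\mu$ on $\mathcal Q$. Using (7),

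$$
\Big|\int\psi_j\,d(\nu-\mu)\Big|\le20e\,\varepsilon L\Big(\frac{(1+e^h)^p}{J}+e2^p\Big)\le C_p\varepsilon L\Big(1+\frac VJ\Big). \tag{10}
$$

*Step 5 (Counting underfilled clusters).* Let $j$ be underfilled. Its near atoms contribute nothing to $\int\psi_j\,d\nu$, because $\beta(0)=0$. By (8), the atoms with $|t_j|\le\theta$ contribute in absolute value at most

$$
\varepsilon\int\beta(z_j)\,d\nu\le\frac\varepsilon2\sum_{\zeta^4=1}D_\nu(q_{0,\zeta})\le3e\,\varepsilon L.
$$

Combining this with (9) and (10) gives

$$
\int_{\theta<|t_j|\le1/2}|\psi_j|\,d\nu\ \ge\ \frac{LV}{8J}-C_p\varepsilon L\Big(1+\frac VJ\Big)\ \ge\ \frac{LV}{16J}. \tag{11}
$$

By (7), the last inequality holds once $c_p$ and $\varepsilon_\alpha$ are small enough.

On the other hand, $\beta(z_j)\le2e^{\sqrt\rho}$ on $B^d$, and $\sqrt\rho-(\rho-1)/4\le5/4$. Also $\nu(X)=D_\nu(0)\le3L/2$. By (6) and (8), the integrals in (11), summed over all $j$, total at most

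$$
\frac{3L}{2}\cdot32e^{5/4}\,2^{-p}V<\frac{LV}{32},
$$

since $p\ge13$. Fewer than $J/2$ clusters are therefore underfilled. Each remaining cluster has at least $n$ near atoms, and each atom is near fewer than $16$ clusters. Thus $s\ge nJ/32$. ∎

**Remark 1.** At a sufficiently small constant error, Theorem 6 gives $\Omega(\min\{L,de^\rho\})$ whenever $d\ge C\rho^5$. Every hard history has $F_\mu\equiv0$, so the entire cost comes from the mass that later appends can reveal.

## V. Certified Continuous Synthesis

Put $\Lambda=\log(de^\rho/\varepsilon)$. The construction first maps a history continuously to a short real code. Interpolation turns the code into an accurate but large cache, which we then thin repeatedly. Each thinning step fails with probability exponentially small in the current cache size. Because the code is short, one choice of randomness works for every history.

### A. Hilbert Factorization and Continuous Recentering

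Let $\Gamma=\frac32e^{\rho+6}$ and $X'=(1+2/\rho)B^d\times B^{d_v}$. Define

$$
\phi(k,v)=\Gamma^{-1/2}\Big(\bigoplus_{i\ge0}\frac{(\sqrt\rho\,k)^{\otimes i}}{\sqrt{i!}}\Big)\otimes\Big(1,\frac v{\sqrt2}\Big),\qquad \phi_a=\phi(q/\rho,u).
$$

Then $P(a,x)=\Gamma\langle\phi_a,\phi(x)\rangle$, and $\|\phi\|\le1$ on $X'$. The map $y\mapsto\bigoplus_iy^{\otimes i}/\sqrt{i!}$ has derivative of norm at most $\sqrt{1+\|y\|^2}\,e^{\|y\|^2/2}$, so $\phi$ is $C\rho$-Lipschitz on $X'$.

Let $T$ be the closed convex hull of $\pm\phi(X')$. For a symmetric set $S$, write $\|f\|_S=\sup_{t\in S}\langle t,f\rangle$. Give the set $\mathcal P(X)$ of probability measures its weak topology.

**Lemma 7 (Continuous splitting).** *Let $I=\lceil3\rho^2\rceil+1$. Every $\mu\in\mathcal P(X)$ is a sum of positive measures $\lambda_1,\dots,\lambda_I$, with scales $m_j\in[2^{-I},1]$ and centers $\bar k_j\in B^d$, such that:*

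1. *$\lambda_j(X)\le m_j$, and $\|k-\bar k_j\|\le1+2/\rho$ on the support of $\lambda_j$;*
2. *$\omega_j(q):=m_je^{q\cdot\bar k_j}\le D_\mu(q)$ on $\mathcal Q$;*
3. *$\lambda_j$, $m_j$ and $\bar k_j$ depend continuously on $\mu$.*

*Proof.* Fix a continuous cutoff $\varphi:[0,\infty)\to[0,1]$ that equals one up to $1+1/\rho$ and zero from $1+2/\rho$ on. Start with $\mu_1=\mu$. For $j<I$, let $m_j$ and $\bar k_j$ be the mass and mean key of $\mu_j$, and put

$$
\lambda_j=\tfrac12\varphi(\|k-\bar k_j\|)\,\mu_j,\qquad \mu_{j+1}=\mu_j-\lambda_j.
$$

At least half the mass survives each step, so the means are defined and continuous. Jensen's inequality gives $\omega_j\le D_{\mu_j}\le D_\mu$.

Keys in $B^d$ have variance at most one. By Markov's inequality, a fraction at least $1/(\rho+1)$ of $\mu_j$ lies within $1+1/\rho$ of its mean. Thus $\lambda_j(X)\ge m_j/(3\rho)$, and $\mu_I(X)\le e^{-\rho}$. Finish with $\lambda_I=\mu_I$, $m_I=e^{-\rho}$ and $\bar k_I=0$. ∎

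The splitting gives the exact representation

$$
P_\mu(a)=\Gamma\sum_{j=1}^I\omega_j(q)\langle\phi_a,h_j\rangle,\qquad
h_j=\frac1{m_j}\int\phi(k-\bar k_j,v)\,d\lambda_j\in T. \tag{12}
$$

### B. A Low-Dimensional Continuous Code

**Lemma 8 (Continuous code).** *There is a continuous map $E:\mathcal P(X)\to\mathbb R^r$, with $r\le Cd\Lambda^5e^\rho/\varepsilon$ and $\|E\|_\infty\le e^{C\Lambda}$, such that*

$$
\|E(\mu)-E(\mu')\|_\infty\le2\quad\Longrightarrow\quad\tau(\mu,\mu')\le C\varepsilon.
$$

*Proof.* Put $\delta=\varepsilon/(I\Gamma)$. Take a $\delta$-net of $\phi(X')$ with at most $e^{Cd\Lambda}$ points, and let $T_0\subseteq T$ be its symmetric convex hull. Every point of $T$ is within $\delta$ of $T_0$.

For a standard Gaussian matrix $G_0$ with $n$ rows, the matrix deviation inequality [6, Thm. 9.1.1] states

$$
\mathbb E\sup_{t\in T_0}\big|\|G_0t\|-\sqrt n\,\|t\|\big|\le C\,\mathbb E\sup_{t\in T_0}|\langle g,t\rangle|,
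$$

where $g$ is standard Gaussian on $\operatorname{span}T_0$. The right side is at most $C\sqrt{d\Lambda}$. Hence, for $n=\lceil Cd\Lambda/\delta\rceil$, some linear map $G:\operatorname{span}T_0\to\mathbb R^n$ satisfies

$$
\big|\|Gt\|-\|t\|\big|\le\sqrt\delta\qquad(t\in T_0). \tag{13}
$$

*First stage.* For $h\in T_0$, record $y=Gh$. Let $\Delta(y)$ minimize $\|Gt-y\|^2+\delta\|t\|^2$ over $t\in T_0$. This amounts to projecting $(y,0)$ onto the convex set $\{(Gt,\sqrt\delta\,t):t\in T_0\}$, so $\Delta$ is $\delta^{-1/2}$-Lipschitz.

Comparison with $t=h$ shows that the residual $f=h-\Delta(y)$ has $\|Gf\|\le\sqrt\delta$. Since $f\in2T_0$, (13) gives $\|f\|\le3\sqrt\delta$.

*Second stage.* By the minimax theorem and (13),

$$
\min_{\|z\|\le3\sqrt\delta}\|f-G^*z\|_{T_0}=\max_{t\in T_0}\big(\langle t,f\rangle-3\sqrt\delta\,\|Gt\|\big)\le3\delta.
$$

Record the minimizer $z\in\mathbb R^n$ of $\|f-G^*z\|_{T_0}+\|z\|^2$. Strong convexity makes it unique and continuous in $h$, and the minimum is at most $12\delta$. Since $\|G^*z\|_{T_0}\le2\|z\|$, any $h,h'\in T_0$ satisfy

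$$
\|h-h'\|_{T_0}\le24\delta+\delta^{-1/2}\|y-y'\|+2\|z-z'\|.
$$

Extend $y$ and $z$ to $T$ by nearest-point projection onto $T_0$. The same inequality then holds on $T$ for $\|\cdot\|_T$, with $28\delta$ in place of $24\delta$.

*Combining the pieces.* Define

$$
E(\mu)=\rho\sqrt{n+d}\ \delta^{-3/2}\,\big(\log m_j,\ \bar k_j,\ y(h_j),\ z(h_j)\big)_{j=1}^I.
$$

Its dimension $r=I(1+d+2n)$ and its entries obey the stated bounds. If two codes differ by at most two in every coordinate, then $\|h_j-h'_j\|_T\le C\delta$ and $|\log(\omega_j/\omega'_j)|\le4\delta$. By (12) and $\omega_j\le2P_\mu$,

$$
|P_\mu-P_{\mu'}|\le C\Gamma\delta\sum_j\omega_j\le C\varepsilon P_\mu.
$$

The same bound holds with $\mu$ and $\mu'$ exchanged, so $\tau(\mu,\mu')\le C\varepsilon$. ∎

### C. Lipschitz Thinning of a Family of Caches

Fix an $\varepsilon$-net $A_0$ of $A$ that contains $(0,0)$ and has $\log|A_0|\le Cd\Lambda$. Let $\tau_0$ be $\tau$ with the supremum restricted to $A_0$. Since $\log P_\mu$ is $1$-Lipschitz in each of $q$ and $u$,

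$$
\tau\le\tau_0+4\varepsilon. \tag{14}
$$

For a finite dictionary $\mathcal D=\{x_i\}\subset X$, let $\Sigma_n$ be the set of probability vectors on $\mathcal D$ with at most $n$ nonzero entries, equipped with the $\ell_1$ metric.

**Lemma 9 (Simultaneous thinning).** *There are absolute constants $\gamma\in(0,1/2)$, $C_1$ and $C_2$ with the following property. Put*

$$
\Theta=C_1\Gamma I^{3/2}\sqrt{d\Lambda},\qquad K_n=(ne^\Lambda)^{C_2}.
$$

*Let $16\Theta\le n\le|\mathcal D|$, and suppose $\mathcal N\subseteq\Sigma_n$ contains a $1/K_n$-net of at most $e^{\gamma n}$ points. Then there is a $K_n$-Lipschitz map $R:\mathcal N\to\Sigma_{\lfloor(1-\gamma)n\rfloor}$ with*

$$
\operatorname{supp}R(\nu)\subseteq\operatorname{supp}\nu,\qquad \tau_0(\nu,R(\nu))\le9\Theta/n.
$$

*Proof.* The constants are chosen in the order $\gamma,C_1,C_2$.

*Step 1 (A penalized projection).* Let $\eta=\Theta/n\le1/16$ and $b=(3n+\log(2|A_0|))/\eta$. For $y\in\mathbb R^{A_0}$, define

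$$
\Psi(y)=\log\Big(1+\sum_{a\in A_0}\sum_\pm e^{b(\pm y_a-2\eta)}\Big).
$$

This function is convex and nonnegative. If $\|y\|_\infty\le\eta$, then $\Psi(y)\le1$. If $\Psi(y)\le3n$, then $\|y\|_\infty\le3\eta$.

For $\nu\in\Sigma_n$, let $W_\nu$ be the matrix with entries $\nu_iP(a,x_i)/P_\nu(a)$. Draw a single uniform vector $g\in\{-2,2\}^{\mathcal D}$, used for all $\nu$, and put

$$
\xi(\nu)=\operatorname*{argmin}_{\xi\ge-1}\ \tfrac12\|\xi-g\|^2+\Psi(W_\nu\xi),\qquad
\tilde\nu_i=\nu_i\big(1+\xi_i(\nu)\big). \tag{15}
$$

Choose a set $U\supseteq\operatorname{supp}\nu$ of exactly $n$ indices. The coordinates outside $U$ decouple and equal $\max\{g_i,-1\}$. On $U$, comparison with $\xi=0$ bounds the optimum by $2n+1$. Thus, for every $g$,

$$
\|W_\nu\xi(\nu)\|_\infty\le3\eta,\qquad \|\xi(\nu)\|_\infty\le2+\sqrt{6n}. \tag{16}
$$

*Step 2 (Lipschitz dependence).* Each row of $W_\nu$ is a probability vector. Replacing $\nu$ by $\nu'$ changes it by at most $6e^{2\rho}\|\nu-\nu'\|_1$ in $\ell_1$. Also,

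$$
\|\nabla\Psi\|_1\le b,\qquad \|\nabla\Psi(y)-\nabla\Psi(y')\|_1\le2b^2\|y-y'\|_\infty.
$$

The objectives in (15) are $1$-strongly convex on a common convex domain. The distance between two minimizers is therefore at most the norm of the difference of the two gradients at one of them. This gives

$$
\|\xi(\nu)-\xi(\nu')\|\le6e^{2\rho}\big(b+2b^2\|\xi(\nu)\|_\infty\big)\|\nu-\nu'\|_1.
$$

By (16), the map $\nu\mapsto\tilde\nu$ is $(ne^\Lambda)^C$-Lipschitz in $\ell_1$, uniformly in $g$ and $|\mathcal D|$.

*Step 3 (Many weights vanish).* Fix $\nu$ and work in $\mathbb R^U$. Apply Lemma 7 to $\nu$. It gives the factorization $(W_\nu\xi)_a=\langle\alpha_a,B\xi\rangle$, where

$$
\alpha_a=\Big(\frac{\omega_j(q)}{P_\nu(a)}\,\phi_a\Big)_{j\le I},\qquad
Be_i=\Gamma\Big(\frac{\lambda_j(\{x_i\})}{m_j}\,\phi(k_i-\bar k_j,v_i)\Big)_{j\le I}.
$$

Here $\|\alpha_a\|\le2\sqrt I$. The nuclear norm of $B$ is at most $\sum_i\|Be_i\|\le\Gamma I$.

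For $Z\subseteq U$ with $|Z|\le\gamma n$, define the convex set

$$
\mathcal C_Z=\{\xi:\ \xi|_Z=0,\ \|W_\nu\xi\|_\infty\le\eta\}.
$$

Let $\Pi$ be the orthogonal projection onto the vectors that vanish on $Z$ and are orthogonal to the top $\lfloor\gamma n\rfloor$ right singular vectors of $B$. Then

$$
\|B\Pi\|\le\frac{\Gamma I}{\gamma n},\qquad \mathbb E\|g-\Pi g\|^2\le8\gamma n.
$$

For large $C_1$, Hoeffding's inequality and a union bound over $A_0$ give $\Pi g\in\mathcal C_Z$ with probability at least $3/4$. Together with Markov's inequality, this gives $\operatorname{dist}(g,\mathcal C_Z)\le\sqrt{32\gamma n}$ with probability at least $1/2$.

Talagrand's inequality [8] states that if a convex set $\mathcal C$ contains a uniform $g\in\{-2,2\}^n$ with probability at least $1/2$, then

$$
\Pr[\operatorname{dist}(g,\mathcal C)>t]\le2e^{-t^2/64}.
$$

Apply it to the $\sqrt{32\gamma n}$-neighborhood of $\mathcal C_Z$ with $t=\sqrt n/8$. There are at most $(e/\gamma)^{\gamma n}$ sets $Z$. For small $\gamma$ and large $C_1$, the following therefore hold together, except with probability less than $e^{-\gamma n}$:

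- $\operatorname{dist}(g,\mathcal C_Z)\le\sqrt n/4$ for every such $Z$;
- at least $n/4$ coordinates of $g$ equal $-2$.

On this event, let $Z=\{i\in U:\xi_i(\nu)=-1\}$ and suppose $|Z|\le\gamma n$. By convexity, $\xi(\nu)$ remains optimal when the inactive constraints are dropped. Every point of $\mathcal C_Z$ is feasible for that relaxed problem, so the optimum is at most $n/32+1$. However, $\xi(\nu)\ge-1$, so the coordinates with $g_i=-2$ contribute at least $n/8$. This is a contradiction, since $n\ge16$. Hence $\tilde\nu$ has at most $(1-\gamma)n$ nonzero entries.

*Step 4 (From the net to the family).* By a union bound, one vector $g$ succeeds at every net point. Fix it. Put $\vartheta=\eta e^{-2\rho}/(3n)$, and let $R(\nu)$ be the vector $(\tilde\nu_i-\vartheta)_+$ normalized to mass one.

For large $C_2$, Step 2 places $\tilde\nu$ within $\vartheta$ of $\tilde\nu^0$ for some net point $\nu^0$. Thresholding then removes every entry outside the support of $\tilde\nu^0$, which proves the sparsity claim.

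Thresholding lowers $P_{\tilde\nu}$ by at most $\frac32e^\rho n\vartheta\le\eta P_\nu$. By (16), the ratio of the thresholded lift to $P_\nu$ lies in $[1-4\eta,1+3\eta]$ on $A_0$. The test $(0,0)$ shows that the total mass lies in the same interval. Thus

$$
\tau_0(\nu,R(\nu))\le\log\frac{1+3\eta}{1-4\eta}\le9\eta.
$$

Thresholding and normalization multiply the Lipschitz constant by an absolute factor only. ∎

### D. The Continuous Compressor

**Theorem 10 (Near-optimal continuous synthesis).** *There is a continuous map $\mathcal S$ from $\mathcal P(X)$ to the probability vectors on a fixed finite dictionary $\mathcal D\subset X$ such that*

$$
\tau(\mu,\mathcal S(\mu))\le\varepsilon/2,\qquad |\operatorname{supp}\mathcal S(\mu)|\le C\Lambda^7\,\frac{de^\rho}{\varepsilon}.
$$

*For every $L$, the rule $\mathcal R(x)=L\,\mathcal S(\mu_x/L)$ is a continuous compressor with this budget and error at most $\varepsilon$.*

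*Proof.* It suffices to obtain $\tau\le C\varepsilon$ and then rescale $\varepsilon$.

*Sampling.* Let $n_*=\lceil(2e^\rho\Gamma/\varepsilon)^2\rceil$. The empirical measure $\mu'$ of $n_*$ independent samples from $\mu$ satisfies $\mathbb E\|\int\phi\,d(\mu-\mu')\|^2\le1/n_*$. Some sample therefore has $|P_\mu-P_{\mu'}|\le\varepsilon e^{-\rho}/2$ on $A$, and hence $\tau(\mu,\mu')\le\varepsilon$.

*Interpolation.* Let $\mathcal Z=E(\mathcal P(X))$. For each $w\in\mathbb Z^r$ within $\ell_\infty$-distance one of $\mathcal Z$, choose a measure whose code is within one of $w$. Let $\nu_w$ be a sample of that measure as above. Put $n_0=(r+1)n_*\le e^{C\Lambda}$. Let $\mathcal D$ be the union of the finitely many supports, padded to at least $n_0$ points. Define

$$
\mathcal G_0(z)=\int_0^1\nu_{\lfloor z+t\mathbf 1\rfloor}\,dt\qquad(z\in\mathcal Z),
$$

where the floor is taken coordinatewise.

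Each coordinate of the floor jumps at most once, so $\mathcal G_0(z)\in\Sigma_{n_0}$. The floors for $z$ and $z'$ differ on a set of $t$ of measure at most $\|z-z'\|_1$. Thus $\mathcal G_0$ is $2r$-Lipschitz from $\ell_\infty$ to $\ell_1$. Lemma 8 and (4) give

$$
\tau\big(\mu,\mathcal G_0(E(\mu))\big)\le C\varepsilon.
$$

*Repeated thinning.* Set $s=C_3(r\Lambda^2+\Theta/\varepsilon)$ for a large absolute constant $C_3$. While $n_i>s$, apply Lemma 9 to $\mathcal G_i(\mathcal Z)$. Call the resulting map $R_i$, and put

$$
\mathcal G_{i+1}=R_i\circ\mathcal G_i,\qquad n_{i+1}=\lfloor(1-\gamma)n_i\rfloor.
$$

We check the net hypothesis inductively. There are at most $C\Lambda$ rounds, each with Lipschitz constant at most $e^{C\Lambda}$. Hence $\mathcal G_i$ is $e^{C\Lambda^2}$-Lipschitz. Since $\mathcal Z$ lies in an $r$-dimensional cube of side $e^{C\Lambda}$, the set $\mathcal G_i(\mathcal Z)$ contains a $1/K_{n_i}$-net of size $e^{Cr\Lambda^2}$. These constants do not depend on $C_3$, so for large $C_3$ this size is at most $e^{\gamma n_i}$.

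The sizes $n_i$ decrease geometrically. The total change in $\tau_0$ is therefore at most

$$
9\Theta\sum_i\frac1{n_i}\le\frac{9\Theta}{\gamma s}\le\varepsilon.
$$

Let $\mathcal S$ be the last $\mathcal G_i$ composed with $E$. It is continuous, and (14) gives $\tau(\mu,\mathcal S(\mu))\le C\varepsilon$. Its support has size at most $s\le Cd\Lambda^7e^\rho/\varepsilon$. The statement about $\mathcal R$ follows from (3), since $\tau$ is invariant under a common rescaling. ∎

**Corollary 11 (Matching budgets).** *Under the hypotheses of Theorem 6, put $K=de^\rho/\varepsilon$. The least budget $s_{\rm cont}$ of a continuous compressor with error at most $\varepsilon$ satisfies*

$$
c_\alpha\min\{L,K\}\ \le\ s_{\rm cont}\ \le\ \min\{L,\ CK\log^7K\}.
$$

*Proof.* Combine Theorems 6 and 10 with the identity compressor. ∎

**Remark 2 (The discontinuous baseline).** If jumps are allowed, each history can be treated separately. The sampling step alone is an evictor with budget $O(e^{4\rho}/\varepsilon^2)$. Applying Lemma 9 repeatedly to one-point families then gives an evictor with budget

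$$
C\Theta/\varepsilon\le C\Lambda^4\sqrt d\,e^\rho/\varepsilon.
$$

Up to logarithms, this is the rate of [2], [3], here without centering the keys. All rows of Table I therefore concern the same histories and the same metric.

## VI. Related Work, Novelty Positioning, and Scope

### A. Relationship to Attention Widths and Coresets

**Table II. Closest results on attention compression.**

| Prior work | Established there | Difference here |
|---|---|---|
| He–Yu [1]; Jenkinson Alvarez [9] | Continuous dimension bounds for real-vector summaries; in [1], moment-preserving caches without a continuity guarantee | The summary is both continuous and a cache. Corollary 5 settles the continuity of atom selection negatively. |
| Liberty–Andoni–Kleiner [2]; Cohen [3] | Coresets of size $\tilde O(\sqrt d\,e^\rho/\varepsilon)$ for centered keys, nearly matching lower bounds in a parameter range, and a dimension-free cap | Neither upper bound survives continuity in $d_{\mathcal Q}$, even with synthetic tokens. |
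| Chen et al. [4]; He–Yu [10] | Streaming memory bounds in bits | We count positive atoms and place no restriction on precision. |

The token lower bound in [2] obtains its dimension factor from the values. Theorem 6 obtains a full factor of the key dimension with zero values. It uses continuity, so it does not settle the question in [3] of whether unrestricted coresets need a key-dimension factor.

Nearly orthogonal keys are used for lower bounds in [2] and [4]. The finite difference in our test $\psi_j$ plays the role of the removal of low-degree terms in [4]. That paper also partitions and recenters keys to reach the exponent $\rho(1+o(1))$. Lemma 7 is a continuous form of this idea.

### B. Comparison with Topological and Stability Results

Xie and Alanwar [11] alter evicted values to show that the error of a selection rule that ignores values cannot be identified from the retained information. Theorem 3 allows the rule to read every key and value and determines its exact minimax error. Lemma 2 is an elementary statement of Knaster–Kuratowski–Mazurkiewicz type, and we claim no topological novelty for it. Related arguments give lower bounds for replicable learning [12].

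Bělík, Chan and Narayan [13] prove stability of Carathéodory–Steinitz pruning under admissible perturbations. Corollary 5 excludes global continuity when the tokens move. Dym, Lawrence and Siegel [14] study topological obstructions to continuous canonicalization and the size of continuous weighted frames. Their setting is the closest in spirit to Theorem 6, though it concerns exact group symmetry rather than approximation of attention.

The two stages of Lemma 8 use random sections and their duals, as in classical width theory [15]. Step 3 of Lemma 9 adapts Rothvoss's proof [7], and regularized versions of his projection appear in [16]. What we add is a Lipschitz bound independent of the dictionary size, combined with a union bound over a continuous code. This gives one deterministic map for all inputs. The Lipschitz algorithms of [17], by comparison, achieve stability through randomization.

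### C. Model Boundaries, Open Problems, and Conclusion

**Model boundaries and open problems.** Our guarantees are worst-case. Uniform sampling with a fixed seed is continuous and succeeds on each given history with high probability; Theorem 3 says that every seed has a bad history. Synthetic tokens are required to stay in $X$ and to have positive weights. The compressor of Theorem 10 is existential and uses a very large public dictionary. Its factor $e^\rho$ is also prohibitive at the score ranges measured in [3].

Three questions remain open:

1. Can the logarithms in Corollary 11 be removed?
2. Can continuous synthesis at this size be computed in polynomial time?
3. What is the budget when synthetic tokens must be convex combinations of the history's own tokens?

**Conclusion.** Under a continuity requirement, reading the history gives an evictor no worst-case advantage over a sliding window. Writing new tokens restores compression to a size independent of the history length. In high dimension that size is $de^\rho/\varepsilon$ up to logarithmic factors, and the hidden normalization mass alone forces it.

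## References

[1] J. He and D. Yu, "Append-observational geometry and nonlinear widths of softmax attention states," arXiv:2611.38381, 2026.

[2] E. Liberty, A. Andoni, and E. Kleiner, "Nearly optimal attention coresets," arXiv:2605.05602, 2026.

[3] O. I. Cohen, "Query-oblivious coresets for softmax attention: Improved bounds and efficient constructions," arXiv:2609.06327, 2026.

[4] J. Y. Chen, Y. Feng, P. Indyk, M. Kapralov, E. Kochetkova, and B. Prokhorov, "Towards tight bounds for streaming attention," arXiv:2606.07205, 2026.

[5] J. Milnor and J. Stasheff, *Characteristic Classes*. Princeton University Press, 1974, §§9, 14.

[6] R. Vershynin, *High-Dimensional Probability*, 1st ed. Cambridge University Press, 2018.

[7] T. Rothvoss, "Constructive discrepancy minimization for convex sets," *SIAM J. Comput.*, vol. 46, 2017.

[8] M. Talagrand, "Concentration of measure and isoperimetric inequalities in product spaces," *Publ. Math. IHÉS*, vol. 81, 1995.

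[9] R. Jenkinson Alvarez, "Prediction is not a sufficient memory state," arXiv:2610.13881, 2026.

[10] J. He and D. Yu, "Finite-horizon observability and streaming complexity of softmax attention," arXiv:2612.10650, 2026.

[11] P. Xie and A. Alanwar, "Error certificates for KV-cache eviction via randomized design," arXiv:2607.21475, 2026.

[12] Z. Chase, S. Moran, and A. Yehudayoff, "Stability and replicability in learning," in *Proc. FOCS*, 2023.

[13] F. Bělík, J. Chan, and A. Narayan, "Efficient and robust Carathéodory–Steinitz pruning of positive discrete measures," arXiv:2510.14916, 2025.

[14] N. Dym, H. Lawrence, and J. W. Siegel, "Equivariant frames and the impossibility of continuous canonicalization," in *Proc. ICML*, 2024.

[15] B. S. Kashin, "Diameters of some finite-dimensional sets and classes of smooth functions," *Math. USSR-Izv.*, vol. 11, 1977.

[16] A. Jambulapati, V. Reis, and K. Tian, "Linear-sized sparsifiers via near-linear time discrepancy theory," arXiv:2305.08434, 2023.

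[17] S. Kumabe and Y. Yoshida, "Lipschitz continuous algorithms for graph problems," in *Proc. FOCS*, 2023.
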